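\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}

\title{Available storage and near-optimal model reduction\\ of exponentially passive stochastic systems}
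\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We show that the available storage of a reachable, exponentially passive linear
system with multiplicative noise determines, up to a logarithmic factor, how
accurately the system can be approximated with $r$ states. Let $s_r^2$ be the
infimum of the $(r+1)$st eigenvalue of the available storage relative to a
second storage function. Every linear stochastic model of order $r$ has error at
least $2s_r$, relative to the dissipated energy. Conversely, truncation gives
passive models with error $O(s_r\log(\kappa/s_r))$ when this quantity is small,
where $\kappa$ is a stiffness ratio. No sum of neglected eigenvalues occurs, the
constants are absolute, and the feedthrough may be singular. A greatest storage
function need not exist, but one semidefinite program selects a substitute that
attains near-optimal accuracy with at most twice the optimal order. The
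logarithmic dependence on $\kappa$ is necessary, and approximating the optimal
error at a prescribed order within any constant factor is NP-hard.
\end{abstract}

\section{Introduction}

A passive system returns only part of the energy that it stores, and the
available storage measures this part. If it is small on a large subspace, one
expects that the states in that subspace can be omitted. We make this
expectation quantitative, and prove a converse, for systems
\begin{equation}
\label{eq:system}
\begin{aligned}
dx(t)&=(Ax(t)+Bu(t))\,dt+\sum_{j=1}^q(A_jx(t)+B_ju(t))\,dW_j(t),\\
y(t)&=Cx(t)+Du(t)
\end{aligned}
\end{equation}
with $n$ states, $m$ inputs, and $m$ outputs. A symmetric matrix $X\succeq0$ is
a \emph{storage matrix} if it satisfies the stochastic
Kalman--Yakubovich--Popov (KYP) inequality
\begin{equation}
\label{eq:kyp}
d_X(x,u):=u^\top(Cx+Du)-x^\top X(Ax+Bu)-\frac12\sum_{j=1}^q|A_jx+B_ju|_X^2\ge0
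\end{equation}
for all $x\in\R^n$ and $u\in\R^m$, where $|x|_X^2=x^\top Xx$.

Ackermann, Kruse, and Tappe \cite{AckermannKruseTappe} identified the available
storage with the least storage matrix $X_-$. Ackermann and Reis
\cite{AckermannReis} compute $X_-$ by deflation and a low-rank Newton iteration.
For a chain with up to $5000$ states, they find that a factor with fewer than
$90$ columns suffices. Our question is what such a factor says about the system:
how many states are needed to reproduce its input-output behavior to a given
accuracy, and how can a passive model of about that size be found?

There are two obstacles. The first is specific to noise. Deterministic positive
real balancing compares $X_-$ with the greatest storage matrix, which represents
the required supply \cite{Willems1972}. For \eqref{eq:system} there is in
general no greatest storage matrix, so it is unclear what $X_-$ should be
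compared with. The second obstacle is the form of the known truncation bounds.
They involve a sum or product over all neglected characteristic values, whereas
lower bounds involve only the first one. The two may differ by a factor
proportional to $n$, and a low-rank solver does not compute the neglected
values.

For deterministic systems, optimal approximation is related to Hankel singular
values in \cite{AAK1971,Glover1984}. Balancing of the extremal KYP solutions
goes back to \cite{DesaiPal1984}; relative and gap-metric error bounds are given
in \cite{Green1988,WangSafonov1990} and \cite{GuiverOpmeer2013}. The effect of
the choice of storage function is studied in
\cite{BreitenMorandinSchulze2022,BreitenUnger2022}. For uncertain and
multidimensional systems, the optimal error is related to a nonconvex rank
condition on solutions of Lyapunov inequalities in \cite{BeckDoyleGlover1996}.
For multiplicative noise, Benner, Damm, and Rodriguez Cruz
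\cite{BennerDammRodriguez2017} show that the classical tail-sum bound fails for
the usual Gramians, and recover it by replacing one Gramian with a solution of a
matrix inequality; see also \cite{DammRedmann2023}. That bound does not say
which solution to choose, or how far the result is from the best model.

We measure the error $\Delta$ of a model relative to the energy dissipated by
\eqref{eq:system}. Our first result concerns truncation with respect to $X_-$
and a storage matrix $X\succ0$ that dissipates at a rate $\delta>0$. Let
$\sigma_{r+1}^2$ be the $(r+1)$st largest eigenvalue of $X^{-1}X_-$, and let
$\kappa(X)=\|A\|_X/\delta$. If $\sigma_{r+1}\le\frac12$, the truncated system is
passive and
\begin{equation}
\label{eq:intro-upper}
\log(1+\Delta)\le2\sigma_{r+1}\log\bigl(160\,\kappa(X)\bigr).
\end{equation}
Only the first neglected value enters, and nothing is assumed about the rank of
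$D+D^\top$. We are not aware of such a bound even in the absence of noise. The
proof removes all neglected states at once, by adding artificial damping that
increases from zero to infinity.

The converse rests on a construction of storage matrices from reduced models.
Any accurate model, however it was obtained, defines an auxiliary passive
system. A Schur complement of the available storage of that system is a storage
matrix of \eqref{eq:system} relative to which $X_-$ has low numerical rank. Let
$s_r$ be the infimum of $\sigma_{r+1}$ over all positive definite storage
matrices, and let $e_r$ be the optimal error at order $r$. If the system is
reachable and has one storage matrix $X_0\succ0$ with finite
$\kappa_0=\kappa(X_0)$, we obtain
\begin{equation}
\label{eq:intro-main}
2s_r\le e_r\le\exp\Bigl(30\,s_r\log\frac{\kappa_0}{s_r}\Bigr)-1
\qquad\text{whenever } s_r<\tfrac14 .
\end{equation}
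The constants do not depend on $n$, $m$, $q$, or $r$.

The minimization that defines $s_r$ is not convex. We show that a semidefinite
relaxation gives near-optimal accuracy with at most twice the optimal order.
After a shift of the feedthrough, this also gives near-optimal approximation in
the $L^2$-induced norm for reachable, mean-square stable systems that are not
passive. Two families of examples mark the limits of these results. The factor
$\log\kappa_0$ in \eqref{eq:intro-main} cannot be removed, and it is NP-hard to
approximate $e_r$ within any constant factor, even for $\kappa_0=4/3$.

Section~\ref{sec:preliminaries} introduces the error measure and the numbers
$s_r$. Section~\ref{sec:truncation} proves the upper bounds, and
Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:algorithm}
combines them and states the reduction procedure. The examples are in
Section~\ref{sec:examples}.

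\section{Storage matrices and model error}
\label{sec:preliminaries}

All systems are driven by the same $q$-dimensional Brownian motion $W$, and
$(\mathcal F_t)_{t\ge0}$ is its augmented natural filtration.

\paragraph{Notation.}
We write $\preceq$ for the Loewner order, $|\cdot|$ for the Euclidean norm, and
$\|A\|_X$ for the operator norm induced by $|\cdot|_X$ when $X\succ0$. The
\emph{order} of a system is its number of states; reduced models may have order
zero. The space $\cU$ consists of all progressively measurable, square
integrable inputs that vanish after some deterministic time. We set
\[
\langle v,y\rangle=\E\int_0^\infty v^\top y\,dt,\qquad
\|v\|^2=\langle v,v\rangle,\qquad
\|x\|_T^2=\E\int_0^T|x|^2\,dt .
\]
For $u\in\cU$, let $Gu$ be the output of \eqref{eq:system} with $x(0)=0$, and
let
\[
\cE(u)=\langle u,Gu\rangle .
\]
We abbreviate $f=Ax+Bu$ and $g_j=A_jx+B_ju$. Logarithms are natural.

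\subsection{Available storage}

If a square integrable process $h$ is added to the drift in \eqref{eq:system}
and $x(0)=0$, It\^o's formula gives, for every symmetric $X$,
\begin{equation}
\label{eq:balance}
\E\int_0^Tu^\top y\,dt
=\frac12\E\bigl[x(T)^\top Xx(T)\bigr]
+\E\int_0^T\bigl(d_X(x,u)-x^\top Xh\bigr)\,dt .
\end{equation}
We call the system \emph{passive} if it has a storage matrix. In that case
$\cE\ge0$, so $\sqrt{\cE}$ is a seminorm on $\cU$. Since $d_X$ is affine in $X$,
the storage matrices form a convex set.

\begin{definition}
A storage matrix $X\succ0$ is \emph{damped} if there is $\delta>0$ with
\[
d_X(x,u)\ge\delta|x|_X^2\qquad\text{for all }x,u .
\]
With the largest such $\delta$, its \emph{stiffness} is
$\kappa(X)=\|A\|_X/\delta$. A system with a damped storage matrix is
\emph{exponentially passive}.
\end{definition}

Taking $u=0$ shows that $\kappa(X)\ge1$ and that an exponentially passive system
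is exponentially mean-square stable. No strictness in $u$ is required.

\begin{definition}
The \emph{reachable subspace} is the smallest subspace that almost surely
contains $x(t)$ for all $t\ge0$ and $u\in\cU$, where $x(0)=0$. The system is
\emph{reachable} if this subspace is $\R^n$.
\end{definition}

The reachable subspace contains $\im B$ and $\im B_j$ and is invariant under $A$
and $A_j$. Indeed, if $c^\top x$ vanishes along all trajectories from zero, then
so do its drift $c^\top f$ and its diffusion coefficients $c^\top g_j$. Inputs
that are constant near $t=0$ give $c^\top B=c^\top B_j=0$, and hence $c^\top Ax$
and $c^\top A_jx$ vanish as well. A system can therefore be restricted to its
reachable subspace. This leaves $G$ unchanged and does not increase the
stiffness of a damped storage matrix.

The available storage is $H_{\rm a}(x_0)=\sup_{u\in\cU}(-\langle u,y\rangle)$,
where $y$ is the output for $x(0)=x_0$. It is finite for passive systems. We use
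the following result from
\cite[Proposition~8.4, Remark~8.5, and Lemma~8.13]{AckermannKruseTappe}, in the
form given in \cite[Proposition~2.5]{AckermannReis}.

\begin{proposition}
\label{prop:available}
If $H_{\rm a}$ is finite on $\R^n$, then there is a least storage matrix $X_-$,
and $H_{\rm a}(x)=\frac12|x|_{X_-}^2$. If in addition $(C,A)$ is observable,
then $X_-\succ0$.
\end{proposition}

The next lemma allows us to verify the hypothesis from input-output information.

\begin{lemma}
\label{lem:finite}
If the system is reachable and $\cE\ge0$ on $\cU$, then $H_{\rm a}$ is finite on
$\R^n$.
\end{lemma}

\begin{proof}
By linearity, the supply for the initial state $x_0$ and the input $u\in\cU$ has
the form $\langle u,y\rangle=\cE(u)+\ell(u)^\top x_0$ with $\ell(u)\in\R^n$. Let
$u_0\in\cU$ vanish after $T$, and let $\xi$ be the state that it produces at
time $T$ from zero. Let $\widetilde u$ be the copy of $u$ that starts at time
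$T$ and is formed from $W(T+\cdot)-W(T)$. These increments are independent of
$\mathcal F_T$. Hence, for $c\in\R$ and $\beta=\E[(\ell(u)^\top\xi)^2]$,
\[
0\le\cE\bigl(u_0+c\,(\ell(u)^\top\xi)\,\widetilde u\bigr)
=\cE(u_0)+c\beta+c^2\beta\,\cE(u).
\]
It follows that $\ell(u)^\top\E[\xi\xi^\top]\ell(u)=\beta\le4\cE(u_0)\cE(u)$. By
reachability, a sum of finitely many such matrices $\E[\xi\xi^\top]$ is positive
definite. Thus $|\ell(u)|^2\le c_0\cE(u)$ with $c_0$ independent of $u$, and
$H_{\rm a}(x_0)\le c_0|x_0|^2/4$.
\end{proof}

\subsection{Relative error and characteristic values}

\begin{definition}
Let \eqref{eq:system} be passive, and let $\widehat G$ be the input-output map
of another system of the same form with $m$ inputs and outputs. The
\emph{relative error} $\Delta(G,\widehat G)\in[0,\infty]$ is the infimum of all
$\eps>0$ such that
\[
|\langle v,(G-\widehat G)u\rangle|\le\eps\sqrt{\cE(u)\cE(v)}
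\qquad\text{for all }u,v\in\cU .
\]
The \emph{optimal error} $e_r$ is the infimum of $\Delta(G,\widehat G)$ over all
such systems of order at most $r$, passive or not.
\end{definition}

Since $\langle u,\widehat Gu\rangle\le(1+\Delta(G,\widehat G))\cE(u)$, passive
systems satisfy
\begin{equation}
\label{eq:triangle}
1+\Delta(G,G'')\le\bigl(1+\Delta(G,G')\bigr)\bigl(1+\Delta(G',G'')\bigr).
\end{equation}

\begin{remark}[Absolute and closed-loop errors]
For exponentially mean-square stable systems, $G$ and $\widehat G$ extend to
bounded operators on the square integrable inputs, and
$\|G-\widehat G\|\le\Delta\|G\|$. If $\Delta<1$, then also
\[
\|(I+\widehat G)^{-1}-(I+G)^{-1}\|\le\frac{\Delta}{4\sqrt{1-\Delta}} .
\]
To see this, put $u=(I+\widehat G)^{-1}a$ and $v=(I+G^*)^{-1}b$ in the
definition, and use $(1-\Delta)\cE(u)\le\langle u,\widehat Gu\rangle\le\|a\|^2/4$
and $\cE(v)\le\|b\|^2/4$.
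\end{remark}

For storage matrices $Y\preceq X$ with $X\succ0$, let
\[
1\ge\sigma_1(Y,X)\ge\dots\ge\sigma_n(Y,X)\ge0
\]
be the square roots of the eigenvalues of $X^{-1}Y$, and put $\sigma_{n+1}=0$.
By the Courant--Fischer theorem, $\sigma_{r+1}(Y,X)\le\sigma$ holds if and only
if $|x|_Y\le\sigma|x|_X$ on a subspace of codimension at most $r$. Define
\begin{equation}
\label{eq:sr}
s_r=\inf\{\sigma_{r+1}(X_-,X)\mid X\succ0\text{ is a storage matrix}\}.
\end{equation}
For a minimal deterministic system, the greatest storage matrix attains all
these infima, and $s_r$ is the $(r+1)$st positive real characteristic value.

\section{Truncation and error bounds}
\label{sec:truncation}

\subsection{The truncated system}

Let $Y\preceq X$ be storage matrices with $X\succ0$, and let $0\le r<n$.
Throughout this section we use state coordinates in which
\[
X=I,\qquad Y=\diag(\sigma_1^2,\dots,\sigma_n^2),
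\]
and $P$ denotes the orthogonal projector onto the last $n-r$ coordinates. The
\emph{truncation of order $r$ with respect to $(Y,X)$} is obtained by deleting
these coordinates. Its input-output map is denoted by $G_r$. In arbitrary
coordinates its coefficients are
\[
V^\top XAV,\quad V^\top XB,\quad V^\top XA_jV,\quad V^\top XB_j,\quad CV,\quad D,
\]
where the columns of $V$ are $X$-orthonormal eigenvectors of $X^{-1}Y$ for the
$r$ largest eigenvalues. Ties may be resolved arbitrarily. The truncation of
order $n$ is the system itself.

\begin{lemma}
\label{lem:passive}
The leading $r\times r$ blocks of $X$ and $Y$ are storage matrices of the
truncation. If $X$ is damped, then the truncation is exponentially passive.
\end{lemma}

\begin{proof}
For $M\in\{X,Y\}$ and $Px=0$, the form \eqref{eq:kyp} of the truncation equals
$d_M(x,u)+\frac12\sum_j|Pg_j|_M^2$.
\end{proof}

\subsection{A bound by the first neglected value}

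In this subsection $X=I$ is damped with largest rate $\delta$. We fix
$\sigma>0$ with $\sigma_{r+1}\le\sigma\le\frac12$ and set
\[
L=\|A\|,\qquad\kappa=L/\delta,\qquad\Lambda=100L\kappa,\qquad
M=(1-\sigma^2)Y+\sigma^2I .
\]
Then $M$ is a diagonal storage matrix with
\begin{equation}
\label{eq:M}
PM\preceq2\sigma^2P,\qquad d_M\ge\sigma^2(d_I+d_Y).
\end{equation}
If the feedthrough is singular, the dissipation does not control the input. The
next lemma shows that it still controls the drift of the neglected states.

\begin{lemma}
\label{lem:drift}
For all $x\in\R^n$ and $u\in\R^m$,
\[
|P(Ax+Bu)|_M^2\le4\Lambda\,d_M(x,u).
\]
\end{lemma}

\begin{proof}
Put $N=I-Y$ and $\widetilde d=d_I+\frac12\sum_j|g_j|_N^2$. The quadratic forms
$d_Y$ and $\widetilde d$ are nonnegative, and
\begin{equation}
\label{eq:difference}
x^\top Nf=d_Y(x,u)-\widetilde d(x,u).
\end{equation}
Let $\xi\in\R^n$ be a unit vector. Since $0\preceq Y\preceq I$, both
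$d_Y(\xi,0)$ and $\widetilde d(\xi,0)$ are at most $L$. Polarize
\eqref{eq:difference} at $(\xi,0)$ and $(x,u)$, and apply the Cauchy--Schwarz
inequality to the two forms. This gives
\[
\xi^\top Nf+x^\top NA\xi\le2\sqrt{Ld_Y}+2\sqrt{L\widetilde d},
\]
where the forms are evaluated at $(x,u)$. Put $\phi=|Nf|$. By
\eqref{eq:difference}, $\widetilde d\le d_Y+|x|\phi$. Maximizing over $\xi$
therefore yields
\[
\phi\le L|x|+4\sqrt{Ld_Y}+2\sqrt{L|x|\phi}
\le3L|x|+4\sqrt{Ld_Y}+\tfrac12\phi .
\]
Thus $\phi\le6L|x|+8\sqrt{Ld_Y}$. Using $\delta|x|^2\le d_I$ and $\kappa\ge1$,
we obtain
\[
\phi^2\le100\,(L^2|x|^2+Ld_Y)\le\Lambda(d_I+d_Y).
\]
The diagonal entries of $N$ on $\im P$ are at least $\frac34$, so
$|Pf|\le\frac43\phi$. Now \eqref{eq:M} gives
$|Pf|_M^2\le\frac{32}9\Lambda d_M\le4\Lambda d_M$.
\end{proof}

For $\tau\ge0$, consider the system with additional damping on the neglected
states,
\begin{equation}
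\label{eq:homotopy}
dx=\bigl((A-\tau P)x+Bu+w\bigr)\,dt+\sum_{j=1}^q(A_jx+B_ju)\,dW_j,\qquad x(0)=0 .
\end{equation}
Here $w$ is a progressively measurable, square integrable disturbance on $[0,T]$
with values in $\im P$. Write the output as $Cx+Du=G^\tau u+\Psi^\tau w$, and
put $\cE_\tau(u)=\langle u,G^\tau u\rangle$. The state for the input $u$ and
$w=0$ is denoted by $x^\tau$.

\begin{lemma}
\label{lem:two-estimates}
Let $\tau>0$, and let $u,v\in\cU$ vanish after $T$. Then
\begin{align}
(\tau+\delta)\|Px^\tau\|_T^2&\le\cE_\tau(u),\label{eq:primal}\\
\langle v,\Psi^\tau w\rangle^2&\le
\frac{\sigma^2}{\tau}\min\Bigl\{1,\frac{8\Lambda}{\tau}\Bigr\}\,
\cE_\tau(v)\,\|w\|_T^2 .\label{eq:dual}
\end{align}
\end{lemma}

\begin{proof}
Estimate \eqref{eq:primal} follows from \eqref{eq:balance} with $X=I$ and
$h=-\tau Px^\tau$.

Now let $x$ solve \eqref{eq:homotopy} with input $v$ and disturbance $w$, so
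that $h=w-\tau Px$. We apply \eqref{eq:balance} with two positive semidefinite
matrices. For $Y$, the integrand on the right satisfies
\[
d_Y-x^\top Yh\ge\tau|Px|_Y^2-|Px|_Y|w|_Y\ge-\frac{\sigma^2}{4\tau}|w|^2 .
\]
If $\tau\ge2\Lambda$, put $\lambda=2\Lambda/\tau$ and
$M_\lambda=M-(1-\lambda)PM\succeq0$. By Lemma~\ref{lem:drift},
\[
d_{M_\lambda}
=d_M+(1-\lambda)\Bigl(x^\top PMf+\frac12\sum_j|Pg_j|_M^2\Bigr)
\ge d_M-2\sqrt{\Lambda d_M}\,|Px|_M\ge-\Lambda|Px|_M^2 .
\]
Since $\lambda\tau-\Lambda=\Lambda$, it follows that
\[
d_{M_\lambda}-x^\top M_\lambda h
\ge\Lambda|Px|_M^2-\lambda|Px|_M|w|_M
\ge-\frac{\Lambda}{\tau^2}|w|_M^2
\ge-\frac{2\sigma^2\Lambda}{\tau^2}|w|^2 .
\]
Hence
\[
\cE_\tau(v)+\langle v,\Psi^\tau w\rangle+\beta\|w\|_T^2\ge0
\]
holds with $\beta=\sigma^2/(4\tau)$, and for $\tau\ge2\Lambda$ also with
$\beta=2\sigma^2\Lambda/\tau^2$. Replacing $w$ by its real multiples gives
$\langle v,\Psi^\tau w\rangle^2\le4\beta\,\cE_\tau(v)\|w\|_T^2$, which proves
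\eqref{eq:dual}.
\end{proof}

Together these estimates bound the derivative of $G^\tau$ by $\sigma/\tau$. This
resembles the classical fact that an analytic function with a bounded Hankel
operator is a Bloch function, and so grows at most logarithmically.

\begin{theorem}
\label{thm:upper}
Let $Y\preceq X$ be storage matrices of \eqref{eq:system}, let $X$ be damped,
and suppose that $\sigma_{r+1}=\sigma_{r+1}(Y,X)\le\frac12$. Then the truncation
of order $r$ is exponentially passive, and
\[
\log\bigl(1+\Delta(G,G_r)\bigr)\le2\sigma_{r+1}\log\bigl(160\,\kappa(X)\bigr).
\]
\end{theorem}

\begin{proof}
Exponential passivity is Lemma~\ref{lem:passive}. Let $\sigma$ be as above, and
fix $u,v\in\cU$ that vanish after $T$. Subtracting the equations for two
parameter values gives
\[
G^{\tau'}u-G^\tau u=-(\tau'-\tau)\Psi^\tau Px^{\tau'} .
\]
Solutions of linear stochastic differential equations depend continuously on the
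coefficients and forcing terms in the norm $\|\cdot\|_T$. Therefore
$\tau\mapsto\langle v,G^\tau u\rangle$ is continuously differentiable on
$[0,\infty)$, with derivative $-\langle v,\Psi^\tau Px^\tau\rangle$. For
$\tau>0$, Lemma~\ref{lem:two-estimates} yields
\begin{equation}
\label{eq:speed}
\Bigl|\frac{d}{d\tau}\langle v,G^\tau u\rangle\Bigr|
\le\rho(\tau)\sqrt{\cE_\tau(u)\cE_\tau(v)},\qquad
\rho(\tau)=\sigma\,\frac{\min\{1,\sqrt{8\Lambda/\tau}\}}{\sqrt{\tau(\tau+\delta)}} .
\end{equation}
Put $R(\tau)=\int_0^\tau\rho$. Splitting the integral at $8\Lambda$ and using
$8\Lambda/\delta=800\kappa^2$, we find
\[
R(\infty)\le2\sigma\operatorname{arsinh}(\sqrt{800}\,\kappa)+2\sigma
\le2\sigma\log\bigl(\mathrm e(\sqrt{800}+\sqrt{801})\kappa\bigr)
\le2\sigma\log(160\kappa).
\]
For $v=u$, \eqref{eq:speed} and Gr\"onwall's lemma give
$\cE_\tau(u)\le\mathrm e^{R(\tau)}\cE(u)$, and the same holds for $v$. Inserting
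this in \eqref{eq:speed} and integrating, we obtain
\begin{equation}
\label{eq:integrated}
|\langle v,(G-G^\tau)u\rangle|\le(\mathrm e^{R(\infty)}-1)\sqrt{\cE(u)\cE(v)} .
\end{equation}

Since $\cE_\tau(u)$ is bounded, \eqref{eq:primal} shows that
$\|Px^\tau\|_T\to0$ as $\tau\to\infty$. The first $r$ coordinates of $x^\tau$
satisfy the truncated state equation, with additional drift and diffusion terms
that are fixed linear functions of $Px^\tau$. Consequently
$\|G^\tau u-G_ru\|_T\to0$, and \eqref{eq:integrated} holds with $G_r$ in place
of $G^\tau$. Finally, take $\sigma=\sigma_{r+1}$, or let $\sigma\downarrow0$ if
$\sigma_{r+1}=0$.
\end{proof}

The best choice of $Y$ is $X_-$. The theorem also applies to an approximate KYP
solution of exactly low rank, which is what a factorized solver returns.

\begin{corollary}
\label{cor:residual}
Let $X$ be a damped storage matrix. Suppose that $\widetilde X$ has rank $r$,
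that $0\preceq\widetilde X\preceq X$, and that $d_{\widetilde X}\ge-\eta\,d_X$
with $0\le\eta\le\frac14$. Then the $X$-orthogonal projection of
\eqref{eq:system} onto $X^{-1}\im\widetilde X$ is exponentially passive and
satisfies
\[
\log\bigl(1+\Delta(G,G_r)\bigr)\le2\sqrt\eta\,\log\bigl(160\,\kappa(X)\bigr).
\]
\end{corollary}

\begin{proof}
The matrix $Y=(\widetilde X+\eta X)/(1+\eta)\preceq X$ is a storage matrix with
$\sigma_{r+1}(Y,X)^2\le\eta$. The $r$ leading eigenvectors of $X^{-1}Y$ span
$X^{-1}\im\widetilde X$.
\end{proof}

\subsection{A bound without damping}

If no damped storage matrix is available, a bound of the classical type remains
valid. It has the product form familiar from \cite{Green1988,WangSafonov1990}.
The proof adapts the sum-and-difference argument for balanced truncation, which
is used for stochastic systems in \cite{BennerDammRodriguez2017}.

\begin{proposition}
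\label{prop:product}
Let $Y\preceq X$ be storage matrices with $X\succ0$ and $\sigma_{r+1}<1$. Then
\[
1+\Delta(G,G_r)\le\prod_{i=r+1}^n\Bigl(\frac{1+\sigma_i}{1-\sigma_i}\Bigr)^2 .
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:passive} and \eqref{eq:triangle}, it suffices to treat
$r=n-1$. Put $\sigma=\sigma_n$. Let $x$ be the state for the input $u$, and let
$\widehat x$ be the truncated state for the input $v$, extended by zero. Set
$\widehat f=A\widehat x+Bv$ and $\widehat g_j=A_j\widehat x+B_jv$. The processes
$x\pm\widehat x$ satisfy \eqref{eq:system} with inputs $u\pm v$, up to the terms
$\mp P\widehat f$ in the drift and $\mp P\widehat g_j$ in the diffusion.

Apply It\^o's formula to
$\frac12|x+\widehat x|_Y^2+\frac{\sigma^2}2|x-\widehat x|^2$. Since
$YP=\sigma^2P$, the additional drift terms cancel. The additional diffusion
terms contribute $-\sigma^2\sum_j|P\widehat g_j|^2\le0$. The two KYP
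inequalities thus give
\[
\langle u+v,Gu+G_rv\rangle+\sigma^2\langle u-v,Gu-G_rv\rangle\ge0 .
\]
Given $p\in\cU$, choose $u$ such that $u+v=(p-2\sigma^2v)/(1-\sigma^2)$. With
$a=\sqrt{\cE(p)}$ and $b=\sqrt{\cE(v)}$, the inequality becomes
\[
\langle p,(G-G_r)v\rangle
\le\frac{\cE(p-2\sigma^2v)+\sigma^2\cE(p-2v)}{(1-\sigma^2)^2}
\le\frac{(1+\sigma^2)(a^2+4\sigma^2b^2)+8\sigma^2ab}{(1-\sigma^2)^2}.
\]
Replace $(p,v)$ by $(\pm cp,v/c)$ and take the infimum over $c>0$. This gives
$\Delta(G,G_r)\le4\sigma/(1-\sigma)^2$, as required.
\end{proof}

\section{Storage matrices from reduced models}
\label{sec:lower}

\subsection{Elimination of auxiliary states}

Storage matrices descend to quotient systems. The argument is the Schur
complementation by which Lyapunov certificates are transported in
\cite[Theorem~3.9]{AckermannReis}.

\begin{lemma}
\label{lem:quotient}
Let $K$ be a storage matrix of a system with coefficients
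$\widetilde A,\widetilde B,\widetilde A_j,\widetilde B_j,C\pi,D$, where $\pi$ is
a linear map onto $\R^n$ with
\[
\pi\widetilde A=A\pi,\qquad\pi\widetilde B=B,\qquad
\pi\widetilde A_j=A_j\pi,\qquad\pi\widetilde B_j=B_j .
\]
Then $|x|_X^2=\min\{|\zeta|_K^2\mid\pi\zeta=x\}$ defines a storage matrix $X$ of
\eqref{eq:system}. The minimum is attained at $\zeta=Jx$ for a linear map $J$.
\end{lemma}

\begin{proof}
Since $K\succeq0$, the normal equations of the minimization are solvable. Thus
$\pi$ has a linear right inverse $J$ whose range is $K$-orthogonal to $\ker\pi$,
and $X=J^\top KJ$. For all $x$ and $\zeta$,
\[
(Jx)^\top K\zeta=x^\top X\pi\zeta,\qquad|\pi\zeta|_X\le|\zeta|_K .
\]
Apply the first relation to $\zeta=\widetilde AJx+\widetilde Bu$ and the second
to $\zeta=\widetilde A_jJx+\widetilde B_ju$. It follows that $d_X(x,u)$ is at
least the value at $(Jx,u)$ of the form \eqref{eq:kyp} for $K$, which is
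nonnegative.
\end{proof}

\subsection{The lower bound}

\begin{theorem}
\label{thm:lower}
If \eqref{eq:system} is reachable and has a positive definite storage matrix,
then $e_r\ge2s_r$ for $0\le r\le n$.
\end{theorem}

\begin{proof}
Consider a model of order at most $r$, with state $\widehat x$ and output
$\widehat y$, and let $\eps>\Delta(G,\widehat G)$. Drive the model and
\eqref{eq:system} by the same input $u$, and let $\mathcal R$ be the reachable
subspace for the pair $(x,\widehat x)$. Since \eqref{eq:system} is reachable,
the map $\pi(x,\widehat x)=x$ takes $\mathcal R$ onto $\R^n$.

Add a second copy of \eqref{eq:system}, with state $z$, input $v$, and output
$y_z$. On the state space $\mathcal R\times\R^n$, define an auxiliary system
with input $(u,v)$ and output
\[
\Bigl(\frac{\eps^2}4\,y,\ \ y_z+y-\widehat y\Bigr).
\]
It is reachable, because the two inputs can be used separately. Its supply from
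the zero state is
\[
\frac{\eps^2}4\cE(u)+\cE(v)+\langle v,(G-\widehat G)u\rangle
\ge\Bigl(\frac\eps2\sqrt{\cE(u)}-\sqrt{\cE(v)}\Bigr)^2\ge0 .
\]
By Lemma~\ref{lem:finite} and Proposition~\ref{prop:available}, its available
storage is a quadratic storage function. Let $\frac12|\cdot|_K^2$ be the
restriction of this function to $\mathcal R\times\{0\}$. We use two properties
of $K$.

First, set $z=0$ and $v=0$ in the KYP inequality of the auxiliary system. This
shows that $4\eps^{-2}K$ is a storage matrix of the system on $\mathcal R$ with
input $u$ and output $y$. Lemma~\ref{lem:quotient} provides a storage matrix $X$
of \eqref{eq:system} and a linear right inverse $J$ of $\pi$ with
\[
|Jx|_K^2=\frac{\eps^2}4|x|_X^2 .
\]

Second, let $(x_0,0)\in\mathcal R$. Start the auxiliary system at $((x_0,0),0)$
and take $u=0$. Then $\widehat y=0$, and $x+z$ is the trajectory of
\eqref{eq:system} with initial state $x_0$, input $v$, and output $y+y_z$.
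Taking the supremum of the extracted energy over $v$ gives
$|(x_0,0)|_K\ge|x_0|_{X_-}$.

The subspace $\{x\mid Jx=(x,0)\}$ has codimension at most $r$. On it, the two
properties give $|x|_{X_-}\le\frac\eps2|x|_X$. If $X_0\succ0$ is a storage
matrix and $0<\nu<1$, it follows that
\[
s_r\le\sigma_{r+1}\bigl(X_-,(1-\nu)X+\nu X_0\bigr)\le\frac{\eps}{2\sqrt{1-\nu}} .
\]
Let $\nu\downarrow0$, and take the infimum over $\eps$ and over all models.
\end{proof}

\section{Storage selection and the reduction algorithm}
\label{sec:algorithm}

\begin{assumption}
\label{ass:main}
The system \eqref{eq:system} is reachable and has a damped storage matrix $X_0$.
We write $\kappa_0=\kappa(X_0)$.
\end{assumption}

\subsection{The two-sided estimate}

A storage matrix that is nearly optimal in \eqref{eq:sr} may be undamped or
arbitrarily stiff. A harmonic and an arithmetic mean with $X_0$ repair this.

\begin{lemma}
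\label{lem:regularize}
Let Assumption~\ref{ass:main} hold, let $0<s\le\frac14$, and let $X\succ0$ be a
storage matrix with $\sigma_{r+1}(X_-,X)\le s$. Then
\begin{equation}
\label{eq:regularize}
X^{[s]}=\frac12\bigl((1-s^2)X^{-1}+s^2X_0^{-1}\bigr)^{-1}+\frac12X_0
\end{equation}
is a damped storage matrix, and the truncation of order $r$ with respect to
$(X_-,X^{[s]})$ satisfies
\[
\log\bigl(1+\Delta(G,G_r)\bigr)\le30\,s\log(\kappa_0/s).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:quotient} to two copies of the system with a common input,
taking $K=\diag((1-s^2)X,s^2X_0)$ and $\pi(x',x'')=(1-s^2)x'+s^2x''$. This shows
that
\[
X'=(\pi K^{-1}\pi^\top)^{-1}=\bigl((1-s^2)X^{-1}+s^2X_0^{-1}\bigr)^{-1}
\]
is a storage matrix. By convexity, so is $X^{[s]}$. Since
$X_-^{1/2}X_0^{-1}X_-^{1/2}\preceq I$, Weyl's inequality applied to
$X_-^{1/2}(X')^{-1}X_-^{1/2}$ gives $\sigma_{r+1}(X_-,X')^2\le2s^2$. Hence
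$\sigma_{r+1}(X_-,X^{[s]})\le2s\le\frac12$.

Moreover, $\frac12X_0\preceq X^{[s]}\preceq s^{-2}X_0$ and
$d_{X^{[s]}}\ge\frac12d_{X_0}$. Passing from $X_0$ to $X^{[s]}$ therefore
multiplies the norm of $A$ by at most $\sqrt2/s$ and the damping rate by at
least $s^2/2$. As $s\le\frac14$ and $\kappa_0\ge1$,
\[
160\,\kappa(X^{[s]})\le320\sqrt2\,\kappa_0s^{-3}\le512\,\kappa_0s^{-3}
\le(\kappa_0/s)^{15/2}.
\]
The assertion follows from Theorem~\ref{thm:upper}.
\end{proof}

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{ass:main} hold, and let $0\le r\le n$. Then $e_r\ge2s_r$. If
$s_r<\frac14$, then
\[
\log(1+e_r)\le30\,s_r\log(\kappa_0/s_r),
\]
where the right-hand side is zero for $s_r=0$. The upper bound remains true if
the infimum defining $e_r$ is restricted to exponentially passive truncations
with respect to pairs $(X_-,X)$.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, apply
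Lemma~\ref{lem:regularize} with $s_r<s\le\frac14$ and let $s\downarrow s_r$.
\end{proof}

\subsection{Selection by a semidefinite program}

We replace the eigenvalue condition in \eqref{eq:sr} by a trace objective, in
the spirit of \cite{FazelHindiBoyd2001} and of the relaxation of outer radii in
\cite{VVYZ2007}. Measuring the trace relative to the available storage makes it
possible to bound the loss. For a tolerance $0<\eps\le\frac14$, the procedure
has four steps.

\begin{enumerate}[label=\textbf{\arabic*.},leftmargin=2.5em]
\item Compute a factorization $X_-=ZZ^\top$ with $Z\in\R^{n\times p}$ and
      $p\le n$. Under its hypotheses, the method of \cite{AckermannReis} serves
      this purpose.

\item Find symmetric matrices $X$ and $\Theta$ that are feasible for
      \begin{equation}
      \label{eq:sdp}
      \text{minimize }\tr\Theta\quad\text{subject to}\quad
      X\succeq0,\quad d_X\ge0,\quad\Theta\succeq0,\quad
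      Z(I-\Theta)Z^\top\preceq\frac{\eps^2}4X,
      \end{equation}
      and whose objective value exceeds the infimum by less than $\frac12$.

\item Let $k$ be the number of eigenvalues of $\Theta$ greater than $\frac12$.
      Set $X_1=\frac12(X+X_0)$, and form $X_1^{[\eps]}$ by
      \eqref{eq:regularize}.

\item Return the truncation of order $k$ with respect to $(X_-,X_1^{[\eps]})$.
\end{enumerate}

\begin{theorem}
\label{thm:algorithm}
Let Assumption~\ref{ass:main} hold, let $0<\eps\le\frac14$, and let $r$ be the
least order of any model with relative error less than $\eps$. Then the
procedure returns an exponentially passive system of order $k\le2r$ with
\[
\log\bigl(1+\Delta(G,G_k)\bigr)\le30\,\eps\log(\kappa_0/\eps).
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:lower}, there is a storage matrix $X_*\succ0$ with
$\sigma_{r+1}(X_-,X_*)\le\eps/2$. Let $\Theta_*$ be the spectral projector of
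$Z^\top X_*^{-1}Z$ for the eigenvalues greater than $\eps^2/4$. Then
$\tr\Theta_*\le r$ and $\|X_*^{-1/2}Z(I-\Theta_*)\|\le\eps/2$, so
$(X_*,\Theta_*)$ is feasible for \eqref{eq:sdp}. The pair from Step~2 therefore
satisfies $k\le2\tr\Theta<2r+1$.

If $Z^\top x$ is orthogonal to the $k$ leading eigenvectors of $\Theta$, then
\[
\frac12|x|_{X_-}^2\le x^\top Z(I-\Theta)Z^\top x
\le\frac{\eps^2}4|x|_X^2\le\frac{\eps^2}2|x|_{X_1}^2 .
\]
Thus $\sigma_{k+1}(X_-,X_1)\le\eps$, and Lemmas~\ref{lem:regularize}
and~\ref{lem:passive} apply.
\end{proof}

A stable system becomes exponentially passive after a shift of the feedthrough.
This gives a corresponding result in the $L^2$-induced norm. Systems with
unequal numbers of inputs and outputs are included by padding with zeros.

\begin{corollary}
\label{cor:stable}
Let \eqref{eq:system} be reachable, not necessarily passive, and let $X_0\succ0$
satisfy $A^\top X_0+X_0A+\sum_jA_j^\top X_0A_j\prec0$. Choose $\gamma>2\|G\|$ so
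large that $X_0$ is a damped storage matrix for the feedthrough $D+\gamma I$,
and let $\kappa_0$ be its stiffness. Suppose that some system of order $r$
satisfies $\|G-\widehat G\|<\eta$, and that $\eps=2\eta/\gamma$ satisfies
$\eps\le\frac14$ and $30\eps\log(\kappa_0/\eps)\le1$. Then the procedure applied
to the shifted system, followed by removal of the shift, gives an exponentially
mean-square stable system of order $k\le2r$ with
\[
\|G-G_k\|\le180\,\eta\log(\kappa_0/\eps).
\]
\end{corollary}

\begin{proof}
The energy of the shifted system lies between $\frac\gamma2\|u\|^2$ and
$\frac{3\gamma}2\|u\|^2$. Hence $\widehat G+\gamma I$ has relative error less
than $\eps$. By Theorem~\ref{thm:algorithm} and the inequality
$\mathrm e^a-1\le2a$ on $[0,1]$, the computed model has relative error at most
$60\eps\log(\kappa_0/\eps)$. Multiplication by $3\gamma/2$ gives the result.
\end{proof}

\section{Examples and sharpness}
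\label{sec:examples}

\subsection{The stochastic chain}

The chain of \cite[Section~7.1]{AckermannReis} has singular feedthrough and
noise that depends on both state and input. For the parameters used there,
$d_I(x,u)\ge0.2|x|^2$ and $\|A\|\le2.62$. Thus $\kappa(I)\le13.1$ for every
chain length. Let $\lambda_{r+1}\le\frac14$ be the $(r+1)$st largest eigenvalue
of $X_-$. By Theorem~\ref{thm:upper}, orthogonal projection onto $r$ leading
eigenvectors of $X_-$ gives an exponentially passive model with
\[
\log\bigl(1+\Delta(G,G_r)\bigr)\le16\sqrt{\lambda_{r+1}} .
\]
A numerical rank that does not grow with the length, as observed in
\cite{AckermannReis}, therefore yields reduced models whose order and error
bound do not grow either. No semidefinite program is needed for this conclusion.

\subsection{Necessity of the logarithm}

\begin{proposition}
\label{prop:log}
For every $r\ge0$ and $N\ge6$, there is a system without noise that satisfies
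Assumption~\ref{ass:main} with $\kappa_0=4^{N-1}$ and has
\[
s_r\le\frac5{4N},\qquad e_r\ge\frac14 .
\]
In particular, $e_r\ge\frac17s_r\log\kappa_0$, and on this family the upper
bound in Theorem~\ref{thm:main} is attained up to an absolute constant.
\end{proposition}

\begin{proof}
Take $r+1$ uncoupled copies of the single-input system
\[
A=-\diag(4,4^2,\dots,4^N),\qquad
B=C^\top=N^{-1/2}(2,2^2,\dots,2^N)^\top,\qquad D=1 .
\]
It is reachable and observable, and $d_I=|u|^2-x^\top Ax$. Hence
$\kappa(I)=4^{N-1}$ and $\cE(u)\ge\|u\|^2$. Completing the square gives
$H_{\rm a}(x)\le\frac14x^\top Qx$, where $Q$ is the observability Gramian. For
one copy, $Q_{ik}=N^{-1}(2^{i-k}+2^{k-i})^{-1}$, so the row sums are at most
$5/(2N)$. Thus $0\prec X_-\preceq\frac5{4N}I$. Since $A=A^\top$ and $B=C^\top$,
we have $d_{X^{-1}}(-Xx,u)=d_X(x,u)$ for every $X\succ0$. Therefore $X_-^{-1}$
is a storage matrix, and
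\[
s_r\le\sigma_1(X_-,X_-^{-1})=\|X_-\|\le\frac5{4N}.
\]

The transfer function $F$ of the system satisfies $\|F\|_{H^\infty}=2$ and
$F(0)-F(\infty)=I_{r+1}$. Consider a model of order at most $r$ with finite
relative error $\Delta$, and let $\widehat F$ be the transfer function obtained
by deleting its noise terms. Testing with deterministic $u$ and $v$ gives
$\|F-\widehat F\|_{H^\infty}\le2\Delta$. Since $\widehat F(0)-\widehat F(\infty)$
has rank at most $r$, it follows that $4\Delta\ge1$.

Finally, $\log(1+e_r)\ge\log\frac54$, whereas
$s_r\log(\kappa_0/s_r)\le\frac5{4N}\log(4^NN)\le3$.
\end{proof}

\subsection{Absence of a greatest storage matrix and hardness}

Let $p_1,\dots,p_q\in\R^n$ span $\R^n$ and satisfy $|p_j|\le1$. With the input
$u=(u',u'')\in\R^q\times\R^n$, consider
\begin{equation}
\label{eq:points}
dx=-x\,dt+\sum_{j=1}^qp_ju_j'\,dW_j,\qquad y=\bigl(\tfrac12u',\ x+u''\bigr).
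\end{equation}
This system is reachable, and
\[
d_X(x,u)=\frac12\sum_{j=1}^q(1-p_j^\top Xp_j)(u_j')^2
+\bigl|u''+\tfrac12x\bigr|^2+x^\top\bigl(X-\tfrac14I\bigr)x .
\]
Its storage matrices are thus described by $X\succeq\frac14I$ and
$p_j^\top Xp_j\le1$ for all $j$. In particular, $X_-=\frac14I$ and
$\kappa(I)=\frac43$. If $n\ge2$ and the $p_j$ form an orthonormal basis, then
$I\pm\frac34(p_1p_2^\top+p_2p_1^\top)$ are two distinct maximal storage
matrices, so there is no greatest one.

\begin{proposition}
\label{prop:radii}
For $0\le r<n$, let $w_r$ be the minimum of
$\max_j\operatorname{dist}(p_j,\mathcal V)$ over all $r$-dimensional subspaces
$\mathcal V\subset\R^n$. Then \eqref{eq:points} satisfies
$w_r\le e_r\le\frac43w_r$.
\end{proposition}

\begin{proof}
Let $X$ be a storage matrix and $\sigma=\sigma_{r+1}(X_-,X)$. Then
$4\sigma^2X\succeq\Pi$ for an orthogonal projector $\Pi$ of rank $n-r$, and so
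$|\Pi p_j|\le2\sigma$ for all $j$. Hence $w_r\le2s_r\le e_r$ by
Theorem~\ref{thm:lower}.

Conversely, project the system orthogonally onto an optimal subspace
$\mathcal V$, and let $\Pi$ be the orthogonal projector onto $\mathcal V^\perp$.
Put $a=\|u'\|/\sqrt2$ and $b=\|u''\|$. It\^o's formula gives $\|x\|\le a$ and
$\|\Pi x\|\le w_ra$. Therefore
$\cE(u)\ge a^2+b^2-ab\ge\frac34\max\{a^2,b^2\}$, and
\[
|\langle v,(G-\widehat G)u\rangle|=|\langle v'',\Pi x\rangle|
\le\tfrac43w_r\sqrt{\cE(u)\cE(v)} .\qedhere
\]
\end{proof}

The width of a finite set in $\mathbb Q^n$ is the least distance between two
parallel hyperplanes that enclose it. When $n$ is part of the input,
approximating the width within any constant factor is NP-hard
\cite{Brieden2002}; see also \cite{VVYZ2007}.

\begin{corollary}
\label{cor:hard}
For every $c\ge1$, it is NP-hard to approximate $e_r$ within the factor $c$ for
systems with rational coefficients, where $n$, $m$, $q$, and $r$ are part of the
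input. This holds even under Assumption~\ref{ass:main} with $X_0=I$,
$\kappa_0=\frac43$, and $X_-=\frac14I$.
\end{corollary}

\begin{proof}
Sets of width zero are recognized by a rank computation. For any other set, let
the $p_j$ be its pairwise differences, scaled into the unit ball by a common
rational factor. Then $w_{n-1}$ is the width times that factor, and
Proposition~\ref{prop:radii} applies with $r=n-1$.
\end{proof}

\section{Conclusions}

For a reachable, exponentially passive stochastic system, accurate models of
order $r$ exist precisely when the available storage has numerical rank at most
$r$ relative to some other storage matrix, up to a logarithmic factor in the
tolerance. The first neglected characteristic value bounds the truncation error
independently of all dimensions. A semidefinite program takes the place of the
missing greatest storage matrix, at the cost of a factor two in the order.

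Two questions remain. We do not know the smallest function of $s_r$ that can
replace $\log(1/s_r)$ in Theorem~\ref{thm:main} when $\kappa_0$ is bounded.
Also, \eqref{eq:sdp} has a dense matrix variable, and we have not developed a
low-rank method for it. Corollary~\ref{cor:residual} avoids this program when
the given storage matrix is already a good reference.

\begin{thebibliography}{99}

\bibitem{AckermannKruseTappe}
J.~Ackermann, T.~Kruse, and S.~Tappe.
Stochastic passivity in stochastic differential equations: A port-Hamiltonian
perspective. arXiv:2512.05838, 2025.

\bibitem{AckermannReis}
J.~Ackermann and T.~Reis.
Low-rank iterative computation of available storage for stochastic passive
systems. arXiv:2611.41276, 2026.

\bibitem{AAK1971}
V.~M. Adamjan, D.~Z. Arov, and M.~G. Kre\u{\i}n.
Analytic properties of Schmidt pairs for a Hankel operator and the generalized
Schur--Takagi problem. \emph{Math. USSR-Sb.}, 15:31--73, 1971.

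\bibitem{BeckDoyleGlover1996}
C.~L. Beck, J.~Doyle, and K.~Glover.
Model reduction of multidimensional and uncertain systems.
\emph{IEEE Trans. Automat. Control}, 41:1466--1477, 1996.

\bibitem{BennerDammRodriguez2017}
P.~Benner, T.~Damm, and Y.~R. Rodriguez~Cruz.
Dual pairs of generalized Lyapunov inequalities and balanced truncation of
stochastic linear systems. \emph{IEEE Trans. Automat. Control}, 62:782--791,
2017.

\bibitem{BreitenMorandinSchulze2022}
T.~Breiten, R.~Morandin, and P.~Schulze.
Error bounds for port-Hamiltonian model and controller reduction based on system
balancing. \emph{Comput. Math. Appl.}, 116:100--115, 2022.

\bibitem{BreitenUnger2022}
T.~Breiten and B.~Unger.
Passivity preserving model reduction via spectral factorization.
\emph{Automatica}, 142:110368, 2022.

\bibitem{Brieden2002}
A.~Brieden.
Geometric optimization problems likely not contained in APX.
\emph{Discrete Comput. Geom.}, 28:201--209, 2002.

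\bibitem{DammRedmann2023}
T.~Damm and M.~Redmann.
Complexity reduction of large-scale stochastic systems using linear quadratic
Gaussian balancing. arXiv:2303.13460, 2023.

\bibitem{DesaiPal1984}
U.~B. Desai and D.~Pal.
A transformation approach to stochastic model reduction.
\emph{IEEE Trans. Automat. Control}, 29:1097--1100, 1984.

\bibitem{FazelHindiBoyd2001}
M.~Fazel, H.~Hindi, and S.~P. Boyd.
A rank minimization heuristic with application to minimum order system
approximation. In \emph{Proc. American Control Conference}, pages 4734--4739,
2001.

\bibitem{Glover1984}
K.~Glover.
All optimal Hankel-norm approximations of linear multivariable systems and their
$L^\infty$-error bounds. \emph{Internat. J. Control}, 39:1115--1193, 1984.

\bibitem{Green1988}
M.~Green.
A relative error bound for balanced stochastic truncation.
\emph{IEEE Trans. Automat. Control}, 33:961--965, 1988.

\bibitem{GuiverOpmeer2013}
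C.~Guiver and M.~R. Opmeer.
Error bounds in the gap metric for dissipative balanced approximations.
\emph{Linear Algebra Appl.}, 439:3659--3698, 2013.

\bibitem{VVYZ2007}
K.~Varadarajan, S.~Venkatesh, Y.~Ye, and J.~Zhang.
Approximating the radii of point sets.
\emph{SIAM J. Comput.}, 36:1764--1776, 2007.

\bibitem{WangSafonov1990}
W.~Wang and M.~G. Safonov.
A tighter relative-error bound for balanced stochastic truncation.
\emph{Systems Control Lett.}, 14:307--317, 1990.

\bibitem{Willems1972}
J.~C. Willems.
Dissipative dynamical systems. Part II: Linear systems with quadratic supply
rates. \emph{Arch. Rational Mech. Anal.}, 45:352--393, 1972.

\end{thebibliography}

\end{document}
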